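# Learning to create without learning to appreciate

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao (COLT '10) proved that an efficient algorithm for "learning to create" (LTC) all samplable distributions yields an efficient PAC learner for all small circuits under samplable input distributions. The proof relativizes, and it applies the LTC algorithm to its own hypothesis. We ask whether this self-application can be avoided, and show in two ways that relativizing proofs cannot avoid it.

First, the theorem fails for quantum generative models. Relative to a classical oracle, every classically samplable distribution can be learned in polynomial time with a quantum generator, yet PAC learning classical circuits under a samplable distribution takes exponential quantum time.

Second, the theorem does not scale. Relative to another oracle, LTC is classically solvable in time about $T$, while PAC learning needs time $T\circ T$, up to an exponential cap. In particular, LTC can be subexponential while PAC learning is exponential.

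## 1 Introduction

Imagine an apprentice who, after studying a few works from any source, can produce new ones in the same style. We show the apprentice some pieces of music, each with a critic's verdict. Soon the apprentice is writing new pieces and attaching the correct verdicts. Can the apprentice now predict the verdict on a piece that *we* choose?

The first skill is distribution learning with a generator, introduced by Kearns et al. [12] and called *learning to create* (LTC) by Xiao [19]. The second is PAC learning [17]. For a particular concept class, the first can be easy and the second hard [19]. A universal apprentice is different. Xiao's main theorem says that if LTC is solvable in polynomial time for all small circuits, then so is PAC learning of all small circuits under samplable input distributions. This holds relative to every oracle.

The proof uses the LTC algorithm twice. The first use produces a circuit $h$ that generates labelled examples. The second breaks pseudorandom functions built from $h$, which makes it possible to invert $h$ and condition its output on a chosen input.

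The second use has two costs. It requires $h$ to be the kind of circuit that the algorithm can learn. This fails when a quantum generative model is fitted to classical data. It also composes the running time with itself, since an algorithm running in time $T(n)$ may output a hypothesis of size $T(n)$. We show that both costs are inherent in relativizing proofs.

**Theorem 1.1** (Quantum generators)**.** *There is a classical oracle $\mathcal O$ and, for $n$ in an infinite set, a function $f_n:\{0,1\}^{3n}\to\{0,1\}$ and a distribution $X_n$, computed and sampled by classical $\mathcal O$-circuits of size $O(n\log n)$, such that:*

1. *A polynomial-time algorithm solves LTC for $\mathsf{SIZE}^{\mathcal O}(n^2)$ with quantum hypotheses.*
2. *For every quantum algorithm running in time $2^{n/30}$, and all sufficiently large $n$ in the set, the probability that it predicts $f_n$ under $X_n$ is at most $\frac12+2^{-n/30}$.*

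The predictor may query $\mathcal O$ in superposition. It can run the LTC algorithm on data of its choice and run the resulting generators coherently.

**Theorem 1.2** (Self-composition is necessary)**.** *Let $T(n)\ge n$ be nondecreasing and time-constructible. There is an oracle $\mathcal O$ relative to which a classical algorithm with classical hypotheses solves LTC for $\mathsf{SIZE}^{\mathcal O}(n^2)$ in time $\mathrm{poly}(T(\mathrm{poly}(n/\varepsilon)))$, while item 2 of Theorem 1.1 holds, for $f_n,X_n$ of the same form, with time bound*
$$\min\{T(T(n)),\,2^{n/30}\}.$$

For example, LTC can take time $2^{O(\log^a(n/\varepsilon))}$ while prediction needs time $2^{\log^{a^2}n}$. The exponent $a^2$ is the one obtained by following running times through Xiao's proof. Taking $T(n)=2^{2^{\lceil\sqrt{\log n}\rceil}}$ gives the following.

**Corollary 1.3.** *Relative to an oracle, LTC for $\mathsf{SIZE}^{\mathcal O}(n^2)$ is classically solvable in time $2^{(n/\varepsilon)^{o(1)}}$, but PAC learning this class under samplable distributions is not solvable in time $2^{o(n)}$.*

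The lower bounds concern uniform algorithms given classical examples, and they hold at infinitely many lengths. We leave open whether $X_n$ can be uniform, and what happens when the LTC algorithm must also learn quantum samplers.

### 1.1 Relation to previous work

**Concrete classes.** Xiao [19] used quadratic residuosity to build a class that is hard to PAC learn but whose labelled examples are easy to generate. Sweke et al. [15] raised the same comparison in their study of quantum generators, and Chen [6] recently gave a separation using a one-way permutation oracle. These generators handle one specially designed class. Ours must handle every small circuit, including circuits that contain the secret key and compute arbitrarily with the hard concept. Kurkin, Molteni and Dunjko [13] classify learning separations by whether the learner and the generator are quantum. Theorem 1.1 shows that allowing quantum generators also changes the relation between generation and prediction.

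**Complete classes.** Hirahara and Nanashima [9] obtain average-case algorithms for both tasks from the nonexistence of one-way functions. The oracles of [18, 8] make PAC learning hard while, respectively, zero knowledge is trivial and **NP** is easy on average. The closest result is Xiao's oracle [19] where LTC is easy and PAC learning is hard under an *unsamplable* distribution. There the LTC algorithm can ignore the hard concept, because samplers almost never reach the inputs that matter. Here it must generate correctly labelled examples of the hard concept.

**Techniques.** We hide the concept behind a key as in [18, 19], and we use Yatracos's estimator [20] and heavy-query learning [11, 3]. Encoding an oracle so that only quantum algorithms can read it is an idea used in [2]; we implement it with Simon's problem [14]. Our treatment of hardwired advice is a multi-instance argument in the style of [10].

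The new ingredients are the generator of Section 3 and Lemma 2.3. The lemma is proved with Zhandry's compressed oracles [22], in their form for non-uniform distributions [7]. Related tools include small-range distributions [21], simulation from copies of a state [16], and lifting for keyed oracles [5]. Our setting requires exponentially many entries that depend in different ways on one shared secret.

## 2 Preliminaries

### 2.1 Notation and basic lemmas

We write $\Delta$ for total variation distance and $U_k$ for the uniform distribution on $\{0,1\}^k$. The *size* of a circuit is the length of its description in a standard encoding. Thus there are fewer than $2^{s+1}$ circuits of size at most $s$. Each has at most $s$ inputs, outputs and oracle gates, and its queries have length at most $s$. The class $\mathsf{SIZE}^{\mathcal O}(s)$ consists of the classical $\mathcal O$-circuits of size at most $s$. Our oracles return strings; they can be made Boolean in the usual way.

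Let $\mathcal D$ be a finite ordered family of distributions. Its *tests* are the sets $\{w:D(w)>D'(w)\}$ for $D,D'\in\mathcal D$. Let $\|\mu-\mu'\|_{\mathcal D}$ be the maximum of $|\mu(A)-\mu'(A)|$ over tests $A$. For a sample $S$ with empirical distribution $\hat S$, let $\mathrm{Est}_{\mathcal D}(S)$ be the first $D\in\mathcal D$ minimizing $\|D-\hat S\|_{\mathcal D}$.

Between members of $\mathcal D$ this distance equals $\Delta$, so the triangle inequality gives the following.

**Lemma 2.1** (Yatracos [20])**.** *For every $S$ and every $D\in\mathcal D$, we have $\Delta(\mathrm{Est}_{\mathcal D}(S),D)\le2\|D-\hat S\|_{\mathcal D}$.*

### 2.2 Learning to create and learning to appreciate

An LTC algorithm receives a size bound, an accuracy $\varepsilon$, and independent outputs of an unknown circuit of that size on uniform inputs. With probability at least $1-\varepsilon$, it must output a circuit whose output distribution is $\varepsilon$-close to the target's. A *quantum hypothesis* is a quantum oracle circuit whose output is measured.

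A *predictor* for $f$ under $X$ receives independent examples from $(X,f(X))$ and a fresh $x\leftarrow X$, and tries to output $f(x)$. Running a PAC learner and evaluating its hypothesis gives a predictor. Our lower bounds use only that a predictor running in time $t$ takes at most $t$ examples and makes at most $t$ queries, each of length at most $t$.

### 2.3 Quantum queries

A query to a table $H$ applies a unitary to the workspace, controlled by an address $u$ and the entry $H(u)$. We use the hybrid argument in the following averaged form.

**Lemma 2.2** (Bennett et al. [4])**.** *Let tables $H,H'$ and an input $e$ be jointly distributed. Suppose that, conditioned on any value of $(H',e)$, each address $u$ has $\Pr[H(u)\ne H'(u)]\le p$. Then the acceptance probabilities of a $t$-query algorithm on $(H,e)$ and $(H',e)$ differ by at most $2t\sqrt p$.*

We will also need to show that a table depending on a secret looks like one that does not. Closeness of all small marginals would suffice against classical queries, but it does not suffice against quantum queries [1]. The next lemma, proved in Appendix A, gives a condition that does.

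**Lemma 2.3** (Mixtures of product distributions)**.** *Let $\theta$ be a random variable with finite range. For each of finitely many addresses $u$, let $Q_u$ and $D_u^\theta$ be distributions on a finite set $W_u$. Suppose that:*

1. *$D_u^\theta(w)\ge\lambda>0$ for all $\theta$, $u$ and $w\in W_u$.*
2. *$\Pr_\theta[\,|D_u^\theta(A)-Q_u(A)|>\delta\,]\le\beta$ for every $u$ and every $A\subseteq W_u$.*

*Form one table by drawing $\theta$ and then drawing the entries independently from the $D_u^\theta$. Form another by drawing the entries independently from the $Q_u$. A quantum algorithm making $t$ queries distinguishes them with advantage at most $14t\sqrt{\delta+\beta\lambda^{-t}}$.*

## 3 Generating labelled examples without revealing the concept

Throughout this section, $n$ is sufficiently large and $B$ is an arbitrary fixed *background* oracle. Let $N=2^n$ and $Y=\{0,1\}^{3n}\times\{0,1\}$, and let $U$ be uniform on $Y$.

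### 3.1 The hard concept

**Definition 3.1.** Choose a uniform key $z\in\{0,1\}^n$ and a uniform list $y=(y_1,\dots,y_N)\in Y^N$. Write $y_i=(x_i,b_i)$, and let $\nu_y$ be the distribution of a random entry of the list. Choose $G:\{0,1\}^{4n}\to Y$ with independent values drawn from $\nu_y$.

Let $f_n(x)=1$ if $(x,1)$ occurs in the list, and $f_n(x)=0$ otherwise. Let $X_n$ be the first $3n$ bits of $G(U_{4n})$. The oracle $\mathcal R_n$ evaluates $G$ and $f_n$ on queries accompanied by $z$, and returns zeros when given any other key.

We want an oracle that takes a training set and returns fresh samples. The obvious choice is to sample from the best-fitting circuit. The difficulty is that the identity of this circuit depends on the secret, and the predictor chooses the training set.

Our oracle will first decide how its output should look to someone who does not know $y$. It makes this decision from the training set alone. It then fits a sampler using $y$ and corrects that sampler to have the chosen appearance. This handles targets that use $G$ essentially as a source of random list entries. For the remaining targets, a genuine training set carries strong evidence about $G$ beyond $y$. The oracle detects such evidence, which a predictor cannot manufacture.

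### 3.2 The generator

Fix $s$ with $n\le s\le2^{n/30}$, and let $W=\{0,1\}^s$. Let $\mathcal C_s$ be the set of circuits of size at most $s$ with gates for $B$ and $G$, where no key is needed. We pad their outputs with zeros to lie in $W$, and write $C^G$ for the output distribution of $C$.

**Templates.** A *template* is a pair $a=(C,\rho)$, where $C\in\mathcal C_s$ and $\rho$ is a partial function from $\{0,1\}^{4n}$ to $Y$ defined on at most $18s^8$ points. There are at most $2^L$ templates, where $L=s^{10}$.

For a distribution $\nu$ on $Y$, let $a[\nu]$ be the output distribution of $C$ when its $G$-gates use a random extension of $\rho$. The missing values are drawn independently from $\nu$, afresh for each run. We use three families:
$$\mathcal D_G=\{C^G:C\in\mathcal C_s\},\qquad \mathcal D_y=\{a[\nu_y]\}_a,\qquad \mathcal D_0=\{a[U]\}_a .$$
The last depends on neither $y$ nor $G$.

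**Correction.** For templates $a,b$, define a randomized map $\kappa_{a,b}$ on $W$. It keeps $w$ with probability $\min\{1,b[U](w)/a[U](w)\}$, interpreted as $1$ if the denominator vanishes. Otherwise it replaces $w$ by a sample from the normalized positive part of $b[U]-a[U]$. This map sends $a[U]$ exactly to $b[U]$, and it replaces a sample of $a[U]$ with probability $\Delta(a[U],b[U])$.

**Heavy queries.** Given $y$, $G$ and $C$, let $p_\rho(r)$ be the probability that the run defining $(C,\rho)[\nu_y]$ queries $G$ at $r$. Start with $\rho$ empty. While some $r\notin\mathrm{dom}\,\rho$ has
$$p_\rho(r)>\tau:=\frac1{3s^6},$$
add $(r,G(r))$ to $\rho$ for the first such $r$. Stop in any case after $18s^8$ additions. Call the result $\rho_C$, and call it *complete* if no such $r$ remains. Conditioned on $y$ and $\rho_C$, the other values of $G$ are still independent with distribution $\nu_y$.

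**The alarm.** A training set is a sequence $S=(w_1,\dots,w_{s^{13}})$ of elements of $W$. Define
$$\ell_{C,G}(S)=\prod_{i\le s^4}C^G(w_i),\qquad \bar\ell_{C,\rho}(S)=\mathbb E_{G'}\,\ell_{C,G'}(S),$$
where $G'$ extends $\rho$ with independent values from $\nu_y$. We say that $S$ *raises the alarm* if some $C\in\mathcal C_s$ satisfies
$$\ell_{C,G}(S)>2^{3s}\,\bar\ell_{C,\rho_C}(S).$$

**Algorithm 3.2** (The distribution $\mathrm{Row}_s(S)$)**.**

1. Let $b$ be the first template with $b[U]=\mathrm{Est}_{\mathcal D_0}(S)$, and put $Q_S=b[U]$.
2. Let $a$ be the first template with $a[\nu_y]=\mathrm{Est}_{\mathcal D_y}(S)$, and put
$$D_S^y=\left(1-\tfrac1s\right)\kappa_{a,b}(a[\nu_y])+\tfrac1s\,Q_S .$$
3. If $S$ raises the alarm, set $\mathrm{Row}_s(S)=\mathrm{Est}_{\mathcal D_G}(S)$. Otherwise set $\mathrm{Row}_s(S)=D_S^y$.

The *table* $H_s$ has an entry $H_s(S,r)$ for each training set $S$ and each $r\in\{0,1\}^{4s}$, drawn independently from $\mathrm{Row}_s(S)$. Note that $H_s$ does not depend on $z$, that $D_S^y$ does not depend on $G$, and that $b$ does not depend on $y$.

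**Lemma 3.3** (The generator is accurate)**.** *With probability at least $1-2^{-s}$ over $y$ and $G$, the following holds for every $C\in\mathcal C_s$. If $S$ is drawn from $C^G$, then $\Delta(\mathrm{Row}_s(S),C^G)\le21/s$ with probability at least $1-2^{-s}$.*

**Lemma 3.4** (The generator hides the concept)**.** *Let $1\le t\le2^{n/30}$. Consider a quantum algorithm that receives at most $3t$ examples from $(X_n,f_n(X_n))$ and makes at most $3t$ queries to $B$, $\mathcal R_n$ and the tables $H_s$ with $n\le s\le2^{n/30}$. Its acceptance probability, averaged over the construction, changes by $O(t2^{-n/8})$ if we replace*

- *the examples by independent uniform elements of $Y$,*
- *$\mathcal R_n$ by the zero oracle, and*
- *each entry $H_s(S,r)$ by an independent sample from $Q_S$.*

Both lemmas follow from the next three claims, which we prove in Section 3.4. Put $\delta=2N^{-1/4}$ and $\beta=\exp(-2^{2n/5})$.

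**Claim 3.5.** *Fix at most $2^{4L}$ pairs $(a,\varphi)$, each consisting of a template and a function $\varphi:W\to[0,1]$. Except with probability $\beta$ over $y$, all the pairs satisfy $|\mathbb E_{a[\nu_y]}\varphi-\mathbb E_{a[U]}\varphi|\le\delta$.*

**Claim 3.6.** *Fix $y$ and $S$. Each of the following events has probability at most $2^{1-2s}$ over $G$: some $\rho_C$ is incomplete; $S$ raises the alarm.*

**Claim 3.7.** *Fix $y,G,C$ such that $\rho_C$ is complete and $\Delta(C^G,(C,\rho_C)[\nu_y])>1/s$. Then a training set drawn from $C^G$ raises the alarm with probability at least $1-2^{-2s}$.*

### 3.3 Proofs of the two lemmas

*Proof of Lemma 3.3.* Apply Claim 3.5 to every template $a$, paired with each test of $\mathcal D_0$ and with the replacement probability function of each $\kappa_{a,b}$. Together with Claim 3.6, this shows that with probability at least $1-2^{-s}$, all these expectations agree within $\delta\le1/s$ and every $\rho_C$ is complete. Fix such $y$ and $G$.

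Fix $C$, and let $a^*=(C,\rho_C)$. The three families have at most $3\cdot2^{2L}$ tests in total. By Hoeffding's inequality, $\hat S$ and $C^G$ agree within $1/s$ on all of them, except with probability $6\cdot2^{2L}e^{-2s^{11}}\le2^{-2s}$. Assume that they do.

If $S$ raises the alarm, Lemma 2.1 bounds the error by $2/s$. By Claim 3.7, at the cost of a further $2^{-2s}$ in probability, it remains to treat the case where there is no alarm and $\Delta(C^G,a^*[\nu_y])\le1/s$.

Let $a,b$ be the templates chosen by Algorithm 3.2. We have $\|a^*[\nu_y]-\hat S\|_{\mathcal D_y}\le2/s$, so Lemma 2.1 gives $\Delta(a[\nu_y],a^*[\nu_y])\le4/s$. Hence
$$\Delta(a[\nu_y],C^G)\le5/s.$$
Passing from $a[U]$ to $a[\nu_y]$, then to $C^G$, then to $\hat S$, we obtain
$$\|a[U]-\hat S\|_{\mathcal D_0}\le(1+5+1)/s.$$
By Lemma 2.1, $\Delta(a[U],b[U])\le14/s$. Therefore $\kappa_{a,b}$ replaces a sample of $a[\nu_y]$ with probability at most $15/s$. Mixing in $Q_S$ costs another $1/s$, so the total error is at most $(5+15+1)/s$. ■

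*Proof of Lemma 3.4.* We change the experiment in four steps.

*Removing the key.* The tables and examples are independent of $z$. By Lemma 2.2, replacing $\mathcal R_n$ by zero costs $O(t2^{-n/2})$.

*Drawing examples from the list.* The $x_i$ are distinct except with probability $2^{-n}$, and in that case $(X_n,f_n(X_n))$ is distributed as $G(U_{4n})$. By Cauchy–Schwarz, $\mathbb E\,\Delta(G(U_{4n}),\nu_y)\le\sqrt{N/2^{4n}}$. So at a cost of $O(t2^{-n})$ we may draw the examples from
$$\nu_y'=(1-1/N)\,\nu_y+U/N,$$
independently of $G$ and the tables given $y$.

*Removing the alarm.* Draw tables $H'_s$ with independent entries from $D_S^y$, independently of $G$ given $y$. Couple them with the $H_s$ so that they agree on every row that raises no alarm. Conditioned on $y$, the examples and all the $H'_s$, the values of $G$ are still independent with distribution $\nu_y$. By Claim 3.6, each address therefore differs with conditional probability at most $2^{-n}$. By Lemma 2.2, passing to the $H'_s$ costs $O(t2^{-n/2})$.

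*Removing the list.* Regard the examples as $3t$ further entries, with distribution $\nu'_y$ and reference distribution $U$. The algorithm now makes at most $6t$ queries. We apply Lemma 2.3 with $\theta=y$.

For the first condition, take $W_u=\mathrm{supp}(Q_S)$ at an address in row $S$. The distribution $D^y_S$ is supported there, because $\mathrm{supp}(a[\nu_y])\subseteq\mathrm{supp}(a[U])$. Sampling $Q_S$ uses at most $s+s(3n+1)\le5s^2$ random bits, so $D_S^y(w)\ge2^{-6s^2}$ on $W_u$. Also $\nu'_y(w)\ge2^{-4n-1}$ on $Y$. Thus we may take $\lambda=2^{-6\cdot2^{n/15}}$.

For the second condition, fix $S$ and $A$; this also fixes $b$. For each template $a$, let $\varphi_a(w)=\Pr[\kappa_{a,b}(w)\in A]$. Then
$$\mathbb E_{a[U]}\varphi_a=Q_S(A)\qquad\text{for every }a.$$
Apply Claim 3.5 to all the pairs $(a,\varphi_a)$. Except with probability $\beta$, we get $|D_S^y(A)-Q_S(A)|\le\delta$, *whichever template Algorithm 3.2 selects*. For $\nu'_y$ the same bound follows from Hoeffding's inequality.

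Finally, $\beta\lambda^{-6t}\le\exp(-2^{2n/5})\cdot2^{36\cdot2^{n/10}}\le\delta$. So this step costs $O(t\sqrt\delta)=O(t2^{-n/8})$. ■

### 3.4 Proofs of the claims

*Proof of Claim 3.5.* A run of a template uses at most $s$ fresh values. Hence
$$\mathbb E_{a[\nu_y]}\varphi=N^{-s}\sum_{i_1,\dots,i_s}\psi(y_{i_1},\dots,y_{i_s})$$
for a fixed $\psi:Y^s\to[0,1]$ whose mean on uniform arguments is $\mathbb E_{a[U]}\varphi$. At most an $s^2/N$ fraction of the terms repeat an index, so the expectation over $y$ is within $s^2/N\le N^{-1/4}$ of that mean.

Changing one $y_i$ changes the displayed quantity by at most $s/N$. By McDiarmid's inequality, it deviates from its expectation by more than $N^{-1/4}$ with probability at most $2\exp(-2\sqrt N/s^2)$. Since $\sqrt N/s^2\ge2^{13n/30}$ and $L\le2^{n/3}$, a union bound finishes the proof. ■

*Proof of Claim 3.6.* Fix $C$, and consider the heavy-query process without its cutoff. The potential
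$$Z(\rho)=\sum_{r\in\mathrm{dom}\,\rho}p_\rho(r)$$
lies in $[0,s]$. Revealing one value of $G$ preserves the conditional expectation of every $p_\rho(r)$, so each step increases $Z$ by more than $\tau$ in expectation.

From any state, the expected number of remaining steps is therefore at most $s/\tau=3s^7$. So the process ends within $6s^7$ further steps with probability at least $1/2$. It follows that it outlasts $18s^8$ steps with probability at most $2^{-3s}$.

Conditioned on $\rho_C$, the expectation of $\ell_{C,G}(S)$ is $\bar\ell_{C,\rho_C}(S)$. By Markov's inequality, $C$ causes an alarm with probability at most $2^{-3s}$. Both statements follow by a union bound over $C$. ■

*Proof of Claim 3.7.* Let $\mu=(C,\rho_C)[\nu_y]$, and choose $A$ with $C^G(A)>\mu(A)+1/s$. View $\ell=\ell_{C,G}$ and $\bar\ell=\bar\ell_{C,\rho_C}$ as distributions on the first $s^4$ samples. Let $E$ be the event that at least a $\mu(A)+2/(3s)$ fraction of these samples lie in $A$. Hoeffding's inequality gives $\ell(E^c)\le e^{-2s^2/9}$.

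To sample $\bar\ell$, run $C$ repeatedly with a single random extension $G'$ of $\rho_C$. Condition on the earlier runs, which reveal at most $s^5$ further values of $G'$. The next run can be coupled with a run on a fresh extension, so that the two agree until one of those points is queried. Since $\rho_C$ is complete, the fresh run queries one of them with probability at most $s^5\tau=1/(3s)$.

Each output thus lies in $A$ with conditional probability at most $\mu(A)+1/(3s)$. The count is dominated by a binomial, and so $\bar\ell(E)\le e^{-2s^2/9}$.

When there is no alarm, $\ell(S)\le2^{3s}\bar\ell(S)$. The probability of no alarm is therefore at most $\ell(E^c)+2^{3s}\bar\ell(E)\le2^{-2s}$. ■

## 4 Separating LTC from PAC learning w.r.t. efficient distributions

The tables of Section 3 learn circuits that use $B$ and $G$. A circuit for the full oracle may also query $f_n$ and the tables themselves. We now arrange for these extra gates to be removable.

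### 4.1 The oracles

**Definition 4.1.** Let $n_1$ be a large constant and $n_{k+1}=2^{n_k}$. The oracle has one *level* for each $n=n_k$, and all queries to that level have length at least $n$. The level contains $\mathcal R_n$ and a table $H_s$ for each $n\le s<2^n$. There are two versions.

- **Locked version (Theorem 1.1).** Each bit of each table is placed in a *box* $u=(s,S,r,j)$. The box has an independent uniform secret $\sigma_u\in\{0,1\}^n\setminus\{0\}$. It also has a function $P_u:\{0,1\}^n\to\{0,1\}^n$, uniformly random subject to $P_u(v)=P_u(v')\iff v\oplus v'\in\{0,\sigma_u\}$. The oracle evaluates every $P_u$. On a request to open $u$ with $\sigma$, it returns the bit if $\sigma=\sigma_u$, and $0$ otherwise. Call $s$ *protected* if $s\le2^{n/30}$.
- **Padded version (Theorem 1.2).** The entries of $H_s$ are read directly, but the query must be padded to length greater than $T(s)$. Call $s$ *protected* if $s\le2^{n/30}$ and $s<T(n)$.

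The background $B$ consists of all lower levels and, in the locked version, the functions $P_u$ of the current level. For protected $s$, the table $H_s$ is the one from Section 3. For unprotected $s$, it is drawn in the same way from $\mathrm{Row}_s(S)=\mathrm{Est}_{\mathcal D}(S)$, where $\mathcal D$ is the family of distributions sampled by $\mathsf{SIZE}^{\mathcal O}(s)$.

This definition is not circular. A query to $H_s$ contains $S$ and so is longer than $s$, which means that circuits of size $s$ can read only earlier tables. Moreover, the tables of lower levels refer only to circuits too small to query level $n$. Hence $(z,y,G)$ is independent of $B$.

**Lemma 4.2** (Removing the extra gates)**.** *In both versions, with probability $1$, the following holds for all but finitely many $m$. If $s=m^6$ is protected, then every distribution sampled by $\mathsf{SIZE}^{\mathcal O}(m)$ is within $1/m$ of $C^G$ for some $C\in\mathcal C_s$, where $B$ and $G$ are those of the level containing $s$.*

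We derive the theorems from this lemma and then prove it.

### 4.2 Proof of Theorems 1.1 and 1.2

*LTC is easy.* A row of $H_s$ consists of $2^{4s}$ independent samples from a distribution on $2^s$ points. The expected distance between its empirical distribution and $\mathrm{Row}_s(S)$ is at most $2^{-3s/2}$. By McDiarmid's inequality, the distance exceeds $1/s$ with probability at most $\exp(-2^s)$. There are only $2^{s^{14}}$ rows.

By the Borel–Cantelli lemma, with probability $1$ there is an $m_0$ such that, for all $m\ge m_0$ and $s=m^6$, every row of $H_s$ is this accurate and, if $s$ is protected, the conclusions of Lemmas 3.3 and 4.2 hold.

Given a size bound $k$ and an accuracy $\varepsilon$, the learner sets $m=\max\{k,\lceil3/\varepsilon\rceil,m_0\}$ and $s=m^6$. It draws a training set $S$, padding each sample to $s$ bits. Its hypothesis chooses a uniform $r$ and outputs $H_s(S,r)$ with the padding removed.

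In the padded version, this is a classical circuit constructed in time $\mathrm{poly}(T(s))$. In the locked version, the hypothesis opens $s$ boxes using Simon's algorithm [14], which finds $\sigma_u$ with $O(s)$ queries to $P_u$ except with probability $2^{-2s}$. This is a quantum circuit constructed in time $\mathrm{poly}(s)$.

If $s$ is protected, then with probability at least $1-2^{-s}$ the error is at most
$$\frac1m+\frac{21}s+\frac1s+2^{-s}\le\varepsilon.$$
If $s$ is unprotected, the target belongs to the family defining $\mathrm{Row}_s$. Hoeffding's inequality and Lemma 2.1 then replace the first two terms by $2/s$.

*Prediction is hard.* Fix a predictor and a level $n$, and let $t$ be the time bound in the relevant theorem. Queries of length at most $t$ cannot reach a higher level. Nor can they reach an unprotected table of level $n$: either $s>2^{n/30}$, or we are in the padded version with $s\ge T(n)$, where the query must be longer than $T(T(n))$.

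Condition on $B$, which determines the secrets of the boxes. A request to open a box can now be simulated by one table query, so Lemma 3.4 applies.

Write the predictor's success probability for a fixed oracle as $(1+\gamma)/2$. Consider the algorithm that takes $2t+2$ labelled examples and runs the predictor twice independently, withholding one test label each time. It accepts if the two predictions are both right or both wrong.

Its acceptance probability is $(1+\mathbb E\gamma^2)/2$. After the replacements of Lemma 3.4, the withheld labels are independent fair bits, and it accepts with probability exactly $1/2$. Therefore
$$\mathbb E\gamma^2=O(2^{n/30-n/8}),\qquad\text{and so}\qquad \Pr_{\mathcal O}\big[|\gamma|>2^{-n/30}\big]=O(2^{-n/40}).$$
These probabilities are summable over the levels, and there are countably many predictors. So with probability $1$, every predictor has $|\gamma|\le2^{-n/30}$ at all but finitely many levels.

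Finally, a circuit with $z$ hardwired computes $f_n$, or samples $X_n$, using a single oracle gate. Almost every oracle thus has all the required properties. ■

### 4.3 Proof of Lemma 4.2

Let $n$ be the level of $s=m^6$, and fix an $\mathcal O$-circuit $C$ of size at most $m$. If $m<n$, then $C$ queries only $B$ and there is nothing to prove. So assume $m\ge n$. The circuit cannot query higher levels. In the padded version it also cannot query the tables of level $n$, because $m\le s<T(n)$; for that version, omit the boxes from what follows.

**Simulating from a memory.** Put $q=2m^3$. A *memory* $\Lambda$ is a set of at most $q$ items. Each item is either a list entry, or a box address of length at most $m$ together with its secret and content.

Let $C_\Lambda$ simulate $C$ with $z$ and $\Lambda$ hardwired. It answers a query to $f_n(x)$ with $1$ exactly when $(x,1)$ is in $\Lambda$ or was returned by $G$ earlier in the run. It answers requests to open the boxes in $\Lambda$ correctly, and requests to open other boxes of level $n$ with $0$. Its size is $O(m^5\log m)$, so $C_\Lambda\in\mathcal C_s$.

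Call $C$ *bad* if its distribution is more than $1/m$ from that of every $C_\Lambda$.

Run $C$ with the true oracle on $2m^2$ independent inputs, making at most $q$ queries in all. Record each value returned by $G$, each $(x,1)$ for which $f_n(x)$ is seen to be $1$, and each box opened with its correct secret. A *discovery* is a query of one of the last two kinds that records a new item.

A run with no discovery agrees with $C_\Lambda$, where $\Lambda$ is the record at the start of the run. So if $C$ is bad, every run makes a discovery with conditional probability greater than $1/m$. The number of discoveries then dominates a binomial of mean $2m$, and is at least $m$ with probability at least $1/2$.

**Discoveries are rare.** Now fix the inputs and let the oracle be random. Stop at the $m$-th discovery. By then at most $m$ boxes have been opened. Their contents may be correlated with the rest of the oracle, so we take a union bound over the $2^m$ sequences of contents. For each sequence, consider the experiment in which newly opened boxes return those bits in order.

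Write $G(r)=y_{\pi(r)}$ for an independent random function $\pi$, and fix $\pi$, $z$ and the lower levels. The experiment now depends only on $y$ and the pairs $(\sigma_u,P_u)$.

An index $i$ becomes *exposed* when $G$ is queried at a point of $\pi^{-1}(i)$ or $f_n$ is queried at $x_i$. A box $u$ becomes *exposed* when its secret is submitted or two queries to $P_u$ differ by its secret. Reveal each exposed entry and secret for free. Conditioned on the past:

- each unexposed $x_i$ is uniform among the strings not yet queried to $f_n$;
- each unexposed $\sigma_u$ is uniform on a set omitting at most $q^2$ strings.

Call a query *lucky* if it exposes a box, or if it is a query to $f_n$ that exposes an index. Each query is lucky with conditional probability at most
$$\max\left\{\frac N{2^{3n}-q},\ \frac q{2^n-q^2}\right\}\le\frac{2q}{2^n}.$$
A discovery through $f_n$ is itself lucky, and the discovery of a box can be charged to the query that exposed it. So $m$ discoveries require $m$ distinct lucky queries. Since $m^6\le2^{n/30}$, they occur with probability at most
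$$2^m\binom qm\left(\frac{2q}{2^n}\right)^m\le\left(\frac{16m^6}{2^n}\right)^m\le8^{-m}.$$

Hence $C$ is bad with probability at most $2\cdot8^{-m}$, and some circuit of size at most $m$ is bad with probability at most $4^{1-m}$. The Borel–Cantelli lemma completes the proof. ■

## References

[1] S. Aaronson. BQP and the polynomial hierarchy. In *Proc. STOC*, 2010.

[2] S. Aaronson, D. Ingram, and W. Kretschmer. The acrobatics of BQP. In *Proc. CCC*, 2022.

[3] B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal. In *Proc. CRYPTO*, 2009.

[4] C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 26(5), 1997.

[5] R. Bhaumik and Y.-H. Huang. Indistinguishability lifting for keyed oracles, compressed ideal cipher, and more applications. arXiv:2610.04674, 2026.

[6] K. Chen. A quantum/classical example oracle separation for making things up. arXiv:2608.11648, 2026.

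[7] J. Czajkowski, C. Majenz, C. Schaffner, and S. Zur. Quantum lazy sampling and game-playing proofs for quantum indifferentiability. arXiv:1904.11477, 2019.

[8] S. Hirahara and M. Nanashima. On worst-case learning in relativized Heuristica. In *Proc. FOCS*, 2021.

[9] S. Hirahara and M. Nanashima. Learning in Pessiland via inductive inference. In *Proc. FOCS*, 2023.

[10] R. Impagliazzo. Relativized separations of worst-case and average-case complexities for NP. In *Proc. CCC*, 2011.

[11] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *Proc. STOC*, 1989.

[12] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. In *Proc. STOC*, 1994.

[13] A. Kurkin, R. Molteni, and V. Dunjko. Towards understanding quantum advantage in generative modeling. arXiv:2612.02404, 2026.

[14] D. Simon. On the power of quantum computation. *SIAM J. Comput.*, 26(5), 1997.

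[15] R. Sweke, J.-P. Seifert, D. Hangleiter, and J. Eisert. On the quantum versus classical learnability of discrete distributions. *Quantum*, 5, 2021.

[16] K. Tomer and M. Zhandry. On the cryptographic foundations of interactive quantum advantage. arXiv:2510.05082, 2025.

[17] L. Valiant. A theory of the learnable. *Commun. ACM*, 27(11), 1984.

[18] D. Xiao. On basing $\mathbf{ZK}\ne\mathbf{BPP}$ on the hardness of PAC learning. In *Proc. CCC*, 2009.

[19] D. Xiao. Learning to create is as hard as learning to appreciate. In *Proc. COLT*, 2010.

[20] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13(2), 1985.

[21] M. Zhandry. How to construct quantum random functions. In *Proc. FOCS*, 2012.

[22] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In *Proc. CRYPTO*, 2019.

## A Quantum queries to mixtures of product distributions

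The idea is to attach to each compressed database the posterior distribution of $\theta$ given its contents. This map almost commutes with queries.

*Proof of Lemma 2.3.* Put $\eta=\delta+\beta\lambda^{-t}$. Suppose we observe at most $t$ samples from the distributions $D_u^\theta$, independent given $\theta$, with repeated addresses allowed. By the first condition, the posterior $p$ of $\theta$ is pointwise at most $\lambda^{-t}$ times the prior. By the second condition,
$$\Delta\big(\mathbb E_{\theta\leftarrow p}D_u^\theta,\ Q_u\big)\le\eta\qquad\text{for every }u.\tag{A.1}$$
For a distribution $\mu$, write $|\sqrt\mu\rangle=\sum_w\sqrt{\mu(w)}\,|w\rangle$.

**Compressing the two experiments.** Give each address $u$ a register with basis $W_u\cup\{\bot\}$, and let a query act trivially on $\bot$. Purify the first experiment by holding $\theta$ in superposition according to its prior and, controlled on $\theta$, placing register $u$ in the state $|\sqrt{D_u^\theta}\rangle$.

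Let $v_u^\theta=|\sqrt{D_u^\theta}\rangle-|\bot\rangle$. The reflection $I-v_u^\theta(v_u^\theta)^\dagger$ exchanges $|\sqrt{D_u^\theta}\rangle$ and $|\bot\rangle$. Change basis by applying these reflections to all registers, controlled on $\theta$. Every register now starts at $\bot$, and a query operator $X$ becomes $\Gamma X\Gamma$, where $\Gamma$ reflects only the register being addressed.

Treat the second experiment in the same way, with $v_u=|\sqrt{Q_u}\rangle-|\bot\rangle$ and no $\theta$-register. Its query operator is $\Gamma'X\Gamma'$. A basis state $d$ of the table registers is a *database*. Each query adds at most one non-$\bot$ entry to it.

Let $p_d$ be the posterior of $\theta$ given the non-$\bot$ entries of $d$, and define the isometry
$$J|d\rangle=|d\rangle\,|\sqrt{p_d}\rangle .$$
It maps the initial state of the second experiment to that of the first. It commutes with $X$ and with the algorithm's own operations. We will show that
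$$\|\Gamma J-J\Gamma'\|\le7\sqrt\eta\tag{A.2}$$
on states having at most $t-1$ non-$\bot$ entries outside the addressed register. Summing this error over the $2t$ reflections proves the lemma.

**One reflection.** Both operators in (A.2) preserve the address $u$, the workspace, and the database outside $u$. It therefore suffices to fix these and bound a single block. Drop the subscript $u$, and let $p$ be the posterior given the other entries. Put
$$\bar D=\mathbb E_{\theta\leftarrow p}D^\theta,\qquad p_w(\theta)=\frac{p(\theta)D^\theta(w)}{\bar D(w)},\qquad \bar v=|\sqrt{\bar D}\rangle-|\bot\rangle .$$
In this block, $J|\bot\rangle=|\bot\rangle|\sqrt p\rangle$ and $J|w\rangle=|w\rangle|\sqrt{p_w}\rangle$.

Define $V|\theta\rangle=v^\theta\otimes|\theta\rangle$, so that $\Gamma=I-VV^\dagger$ and $\|V\|=\sqrt2$. Direct substitution gives
$$V|\sqrt p\rangle=J\bar v,\qquad V^\dagger J=|\sqrt p\rangle\,\bar v^\dagger+M,$$
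where $M|\bot\rangle=0$ and
$$M_{\theta,w}=\sqrt{p(\theta)}\;\frac{D^\theta(w)-\bar D(w)}{\sqrt{\bar D(w)}} .$$
Consequently,
$$\Gamma J-J\Gamma'=J(vv^\dagger-\bar v\bar v^\dagger)-VM.$$

By (A.1), $\|v-\bar v\|^2\le2\Delta(Q,\bar D)\le2\eta$. Both vectors have norm $\sqrt2$, so the first term has norm at most $4\sqrt\eta$.

For the second term, multiply the $(w,w')$ entry of $M^\dagger M$ by $\sqrt{\bar D(w')/\bar D(w)}$. This is a similarity transformation, and the resulting entry is
$$\mathbb E_{\theta\leftarrow p_w}D^\theta(w')-\bar D(w').$$
Both $p$ and $p_w$ are posteriors after at most $t$ observations. By (A.1), every row of this matrix has $\ell_1$-norm at most $4\eta$. Its spectral radius, which equals $\|M\|^2$, is therefore at most $4\eta$, and so $\|VM\|\le2\sqrt{2\eta}$.

Since $4+2\sqrt2<7$, this proves (A.2). ■
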